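\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PB}{\Phi_{Bethe}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Belief Propagation Quickly Finds the Bethe Optimum\\ of Vector Ferromagnets: Beyond Binary Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Koehler proved that belief propagation (BP), started from the all-ones messages, reaches the global optimum of the Bethe free energy of any ferromagnetic Ising model at a dimension-free rate $O(t^{-1/2})$. His proof uses the concavity of the scalar BP update. We extend the theorem to the XY model, the Heisenberg model, all $O(N)$ models and their easy-axis versions, and all bounded symmetric scalar spins with the Lee--Yang property. On every graph, at every temperature, and with or without an external field, $t$ rounds of BP from aligned messages come within $45\|J\|_1/t$ of the global Bethe optimum. The constant depends neither on the spin space nor on the degrees. For each spin space, the exponent of $t$ is optimal among bounds that are polynomial in the couplings. We also show that every strictly positive initial tilt along the field axis leads to the same optimum.
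\end{abstract}

\section{Introduction}
In many graphical models the variables are phases, directions or multi-level quantities. The basic attractive models of this kind come from the theory of magnetism. Fix a finite simple graph $G=(V,E)$ with $n$ vertices, a probability measure $\omega$ on $\mathbb{R}^N$, and a unit vector $e$. Write a spin as $\sigma=se+\sigma^\perp$, where $s=\sigma\cdot e$. We study the distribution
\begin{equation}\label{eq:model}
\frac1Z\exp\Big(\sum_{i\sim j}U_{ij}(\sigma_i,\sigma_j)+\sum_i h_is_i\Big)\prod_i\omega(d\sigma_i),
\qquad U_{ij}=J_{ij}\big(s_is_j+\gamma_{ij}\,\sigma_i^\perp\cdot\sigma_j^\perp\big).
\end{equation}
When $\omega$ is uniform on the unit sphere and $\gamma\equiv1$, this is the $O(N)$ model. The cases $N=1,2,3$ are the Ising, XY and Heisenberg models.

Belief propagation is a standard heuristic for estimating $\log Z$ and the marginals of \eqref{eq:model}. It searches for a critical point of a nonconcave objective, the Bethe functional. On a graph with cycles, one therefore has to ask whether it finds the best critical point, and how fast. Koehler \cite{Koehler} answered both questions for ferromagnetic Ising models, where a message is a single number.

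For $N\ge2$ a message is a probability measure on a sphere. The objective is infinite-dimensional, it may have a continuous symmetry, and competing solutions may point in different directions at different vertices. We show that BP still finds the global optimum, at a faster rate than the one proved in \cite{Koehler}.

\subsection{Background: The Bethe functional and BP for general spins}
A \emph{locally consistent} family $P$ consists of laws $P_i$ of single spins and, for each edge, a coupling $P_{ij}$ of $P_i$ and $P_j$. Its Bethe value, which may be $-\infty$, is
\[
\PB(P)=\sum_{i\sim j}\Big(\E_{P_{ij}}U_{ij}-\KL(P_{ij}\|P_i\otimes P_j)\Big)+\sum_i\Big(h_i\E_{P_i}s-\KL(P_i\|\omega)\Big).
\]
For Ising spins this is the usual functional minus $n\log 2$, because $\omega$ has mass one.

BP keeps a probability measure $\nu_{i\to j}$ on each directed edge. With $M_{k\to i}(\sigma)=\int e^{U_{ik}(\sigma,\sigma')}\nu_{k\to i}(d\sigma')$, one round replaces all messages simultaneously by
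\[
\phi(\nu)_{i\to j}(d\sigma)\ \propto\ e^{h_is}\prod_{k\in\partial i\setminus j}M_{k\to i}(\sigma)\,\omega(d\sigma).
\]
The BP estimate of the free energy is $\PB^*(\nu)=\sum_iF_i-\sum_{i\sim j}F_{ij}$, where
\[
F_i=\log\int e^{h_is}\prod_{k\in\partial i}M_{k\to i}\,d\omega,\qquad
F_{ij}=\log\iint e^{U_{ij}}\,d\nu_{i\to j}\,d\nu_{j\to i}.
\]
Normalizing the measures integrated here gives the \emph{beliefs} $P_i$ and $P_{ij}$. At a fixed point, the beliefs are locally consistent and $\PB(P)=\PB^*(\nu)$ \cite{YFW}; see Appendix~\ref{app}.

\subsection{Our Results}
\begin{defn}
The model \eqref{eq:model} is a \emph{Lee--Yang ferromagnet} if $J_{ij}>0$ and $|\gamma_{ij}|\le1$ on every edge, $h_i\ge0$ at every vertex, and one of the following holds.
\begin{itemize}
\item[(V)] $N\ge2$ and $\omega$ is uniform on the unit sphere.
\item[(S)] $N=1$, $\omega$ is a symmetric measure on $[-1,1]$ whose support contains $e=1$, and all zeros of $y\mapsto\int e^{ys}d\omega$ are purely imaginary. In this case we set $\gamma\equiv0$.
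\end{itemize}
\end{defn}
Case (S) includes Ising spins, uniform spins on any number of equally spaced levels, and uniform spins on $[-1,1]$. In case (V) the signs of the $\gamma_{ij}$ are arbitrary, so the transverse components may be frustrated. We write $D_i=\sum_{j\in\partial i}J_{ij}$ and $\|J\|_1=\sum_iD_i$.

\begin{theorem}\label{thm:main}
For any Lee--Yang ferromagnet, run BP from $\nu^{(0)}_{i\to j}=\delta_e$. The messages converge weakly to a fixed point $\nu^*$, whose beliefs $P^*$ maximize $\PB$ over all locally consistent families. The estimates $\PB^*(\nu^{(t)})$ are nondecreasing in $t\ge1$, and
\[
0\le\PB(P^*)-\PB^*(\nu^{(t)})\le\frac{45\,\|J\|_1}{t}.
\]
\end{theorem}

For convergence alone, an arbitrarily weak initial alignment is enough, even when $h=0$.

\begin{theorem}\label{thm:init}
For any Lee--Yang ferromagnet and any numbers $\lambda_{i\to j}>0$, BP started from $\nu_{i\to j}\propto e^{\lambda_{i\to j}s}\omega$ converges weakly to the same fixed point $\nu^*$.
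\end{theorem}

Section~\ref{sec:examples} shows the limits of Theorem~\ref{thm:main}. For no admissible $\omega$ can $1/t$ be replaced by $t^{-1-\delta}$, even at the cost of a polynomial in $\|J\|_\infty$. For vector spins, some dependence on $J$ is necessary. If the condition on zeros is removed from (S), the theorem is false. We do not determine whether a better exponent holds when the couplings are bounded, or when $N\ge2$ and $\gamma\equiv1$.

\begin{remark}[Comparison with the Ising bound]
The bound in \cite{Koehler} is $\sqrt{8|E|n(1+\|J\|_\infty)/t}$. Under the usual scaling $\|J\|_1=O(n)$, Theorem~\ref{thm:main} gives error $\epsilon n$ after $O(1/\epsilon)$ rounds on sparse and dense graphs alike. The earlier bound needs at least of order $|E|/(n\epsilon^2)$ rounds. Up to a constant factor, our proof recovers that bound for all parameter values (Remark~\ref{rem:ising}). Continuous messages can be truncated at little cost (Remark~\ref{rem:alg}).
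\end{remark}

\textbf{Techniques:} We add the field $zD_i$ at each vertex $i$ and integrate from $z=\infty$ down to $z=0$. The derivative of the BP estimate is bounded above using magnetizations on computation trees with \emph{pinned} boundary. The value of any competitor $P$ is bounded by the free energy of large lifts of $G$, and the derivative of that free energy is bounded below using the same trees with \emph{free} boundary. The error is thus at most the integral over $z$ of the influence of the boundary. This influence is analytic for $\re z>0$, and it is exponentially small in $t$ for $z\ge9$. The three-lines theorem then bounds it by $4e^{-tz/11}$ for smaller $z$. One integration gives both the rate and global optimality. No concavity of the update is used.

\subsection{Related Work}
The closest result is Koehler's theorem \cite{Koehler}, which to our knowledge is the best published guarantee for this iteration on general graphs at zero field. It builds on Dembo and Montanari \cite{DM}, who proved convergence from nonnegative messages for Ising models in a strictly positive field. We take from these papers the idea of adding a field and comparing pinned and free trees. Both control that comparison by concavity. Chen and Vasal \cite{CV} study generalized BP for Ising models on graphs with motifs, and Weller and Jebara \cite{WJ} optimize the Bethe functional of attractive binary models by discretization. For XY spins, BP is used in the physics literature as the replica symmetric cavity method; see for example \cite{LR}.

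Several of our tools are classical. The description of the Bethe optimum by lifts is due to Vontobel \cite{Vontobel}, and Ruozzi \cite{Ruozzi} applied it to attractive binary models. The use of the Lee--Yang theorem to carry exponential decay from large fields to small ones goes back to Penrose and Lebowitz \cite{PL}; see also \cite{FR}. Our Lemma~\ref{lem:griffiths} adapts arguments for small $N$ \cite{Dunlop,CC}, which work for every $N$ on a tree. Lemma~\ref{lem:transverse} is a version of a theorem of Lees and Taggi \cite{LT}. We prove it by a local Ward identity, in the spirit of \cite{AS}.

The Lee--Yang theorem for (S) is due to Newman \cite{Newman}. For isotropic spins with $N\ge4$ it was long open. Kozitsky \cite{Koz} treated chains with even $N$, and two recent preprints \cite{LY1,LY2} treat all graphs and all $N$. We need only trees. We include a short proof of that case, by the differential operator method of Lieb and Sokal \cite{LS}, and make no claim of novelty for the statement.

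\section{Influence of the Boundary on a Tree}
This section proves the estimate behind the rate, Theorem~\ref{thm:decay}. Brackets $\av{\cdot}$ denote expectation in a model of the form \eqref{eq:model}. To \emph{pin} a vertex is to set its spin to $e$ and omit its field term from $Z$. The resulting law is the weak limit as the field at that vertex tends to $+\infty$. For the other spins, pinning $v$ amounts to deleting it and adding $J_{vw}$ to the field at each neighbor $w$.

In both (V) and (S), Hadamard's factorization theorem gives
\begin{equation}\label{eq:product}
\int e^{x\cdot\sigma}\omega(d\sigma)=\Psi(x\cdot x),\qquad \Psi(w)=\prod_{k\ge1}(1+w/c_k),\quad c_k>0.
\end{equation}
In case (V), the $c_k$ are the squared positive zeros of the Bessel function of order $N/2-1$, all of whose zeros are real.

Let $\rho$ be the law of $s$ under $\omega$. On a tree we can integrate out the directions of the vectors $\sigma_v^\perp$, one leaf at a time. The variables $s_v$ then have weight $\prod_{v\sim w}\sK_{vw}(s_v,s_w)\prod_ve^{h_vs_v}\rho(ds_v)$, where
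\begin{equation}\label{eq:kernel}
\sK(s,s')=e^{Jss'}\chi\Big(\gamma J\sqrt{(1-s^2)(1-s'^2)}\Big).
\end{equation}
Here $\chi(x)=\E e^{x\tau_1}$ for $\tau$ uniform on $S^{N-2}$, and $\chi=1$ in case (S). The function $\chi$ is an even entire function with nonnegative Taylor coefficients. So $\sK$ is entire and depends on $\gamma$ only through $|\gamma|$.

\subsection{Monotonicity and zero-freeness}
\begin{lemma}\label{lem:griffiths}
On a finite tree with nonnegative fields and any set of pinned vertices, all monomials $s^\alpha=\prod_vs_v^{\alpha_v}$ satisfy $\av{s^\alpha s^\beta}\ge\av{s^\alpha}\av{s^\beta}$. Consequently, $\av{s^\alpha}$ does not decrease when a field is raised or a vertex is pinned.
\end{lemma}
\begin{proof}
Absorb the pinned vertices into the fields. Write $s_v=\varepsilon_vr_v$, where $r_v=|s_v|$ and $\varepsilon_v$ is, under the reference measure, an independent fair sign. Given $r$, the signs form an Ising ferromagnet with couplings $J_{vw}r_vr_w$, fields $h_vr_v$ and partition function $Z_{\rm Is}(r)$. By the Griffiths inequalities \cite{KS}, products of signs have nonnegative means and nonnegative covariances. Hence $f_\alpha(r)=\E[s^\alpha\mid r]$ is nonnegative and nondecreasing in $r$, and $f_{\alpha+\beta}\ge f_\alpha f_\beta$.

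The density of $r$ with respect to a product measure is proportional to $Z_{\rm Is}(r)$ times the $\chi$ factors in \eqref{eq:kernel}. The function $\log Z_{\rm Is}$ is supermodular, because
\[
\partial_{r_v}\log Z_{\rm Is}=h_v\E[\varepsilon_v\mid r]+\sum_wJ_{vw}r_w\E[\varepsilon_v\varepsilon_w\mid r]
\]
is nondecreasing in $r$. The logarithm of a $\chi$ factor is a convex function of $\log(1-r_v^2)+\log(1-r_w^2)$. Both summands are decreasing, so this logarithm is supermodular too. The FKG inequality \cite{FKG} states that nondecreasing functions have nonnegative covariance under a log-supermodular density. Thus $\E f_{\alpha+\beta}\ge\E[f_\alpha f_\beta]\ge\E f_\alpha\,\E f_\beta$. The last claim follows because $\partial_{h_v}\av{s^\alpha}$ is such a covariance.
\end{proof}

Let $\HH=\{z\in\mathbb{C}:\re z>0\}$. For complex fields we define $\av{s_o}=\partial_{h_o}Z/Z$.

\begin{lemma}\label{lem:ly}
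Consider a finite tree rooted at $o$, in which some leaves other than $o$ may be pinned. If $\re h_v\ge0$ for all $v$ and $\re h_o>0$, then $Z\ne0$ and $\re\av{s_o}\ge0$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of entire functions, not identically zero, that are locally uniform limits of polynomials with no zeros in $\HH$. It is closed under products and contains $e^{hs}=\lim_M(1+hs/M)^M$ whenever $\re h\ge0$. Every $f\in\mathcal S$ is zero-free on $\HH$, by Hurwitz's theorem. It also satisfies $\re(f'/f)\ge0$ there, as one sees by factoring the approximating polynomials. In particular, if $\re\alpha>0$ and a polynomial $q$ has no zeros in $\HH$, then neither does $q'+\alpha q$.

We claim that $(\sK f)(s)=\int\sK(s,s')f(s')\rho(ds')$ belongs to $\mathcal S$ whenever $f$ does. By \eqref{eq:product} and analytic continuation,
\[
\int\sK(s,s')e^{ys'}\rho(ds')=\Psi(Q(s,y)),\qquad Q=\big(y+(1+\gamma)Js\big)\big(y+(1-\gamma)Js\big)+\gamma^2J^2 .
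\]
For $s,y\in\HH$ the two factors lie in $\HH$, so $Q\notin(-\infty,0]$. If $\Psi_M$ is a partial product of $\Psi$, the polynomial $\Psi_M(Q)$ therefore has no zeros in $\HH^2$. For $f(s)=c\prod_l(s+\alpha_l)$ with $c\neq0$ and all $\re\alpha_l>0$, the same is then true of $f(\partial_y)\Psi_M(Q)$. Letting $M\to\infty$ and $y\downarrow0$ gives $\sK f\in\mathcal S\cup\{0\}$. Such polynomials $f$ are dense in $\mathcal S$, so this holds for all $f\in\mathcal S$.

The choice $J=1$, $\gamma=0$ shows that $\hat f(y)=\int e^{ys}f\,d\rho$ lies in $\mathcal S\cup\{0\}$. Since $f(1)\ne0$ and $1$ is in the support of $\rho$, the measure $f\rho$ is nonzero, so $\hat f\in\mathcal S$. For general $J$ and $\gamma$ we have $(\sK f)(1)=\hat f(J)\ne0$. This proves the claim.

Integrating from the leaves to the root now gives $Z=\hat f(h_o)$ for some $f\in\mathcal S$ that does not depend on $h_o$. Then $\av{s_o}=\hat f'(h_o)/\hat f(h_o)$, and both statements follow.
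\end{proof}

\subsection{Decay in a field}
The next lemma is the reason our constant does not depend on $N$. Let $\omega_x\propto e^{x\cdot\sigma}\omega$, and let $W_1$ be the Wasserstein distance for the Euclidean metric.

\begin{lemma}\label{lem:site}
If $x\cdot e$ and $x'\cdot e$ are both at least $\beta>0$, then $W_1(\omega_x,\omega_{x'})\le2|x-x'|/\beta$.
\end{lemma}
\begin{proof}
By Kantorovich duality and integration along the segment from $x$ to $x'$, it suffices to show that $|\Cov_{\omega_x}(\varphi,\sigma)|\le2/|x|$ for smooth $1$-Lipschitz $\varphi$. After a rotation we may take $x=be$ with $b>0$. By \eqref{eq:product},
\[
\Var(s)=\sum_k\frac{2(c_k-b^2)}{(c_k+b^2)^2}\le\sum_k\frac{2}{c_k+b^2}=\frac{\E s}{b}\le\frac1b .
\]
This settles case (S), where $|\Cov(\varphi,s)|\le\Var(s)$.

In case (V), let $\pi=\sigma\cdot e'$ for a unit vector $e'\perp e$, and let $L=s\partial_\pi-\pi\partial_s$ be the generator of rotations in the $(e,e')$ plane. Rotation invariance of $\omega$ gives $b\,\E[\varphi\pi]=\E[L\varphi]$. Since $|L\varphi|\le1$, the component of $\Cov(\varphi,\sigma)$ orthogonal to $e$ has norm at most $1/b$.

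For the component along $e$, put $\xi=\sqrt{1-s^2}$. The density of $s$ is proportional to $e^{bs}\xi^{N-3}$, so integration by parts gives $b\,\E[\xi^2g]=(N-1)\E[sg]-\E[\xi^2g']$ for polynomials $g(s)$. Take $g=\xi^2-\E\xi^2$. Lemma~\ref{lem:griffiths} gives $\Cov(s,s^2)\ge0$, and therefore
\[
b\,\Var(\xi^2)=-(N-1)\Cov(s,s^2)+2\E[s\xi^2]\le2\E\xi^2 .
\]
With $c=(\E\xi^2)^{1/2}$, we get $\Var(\xi)\le\E(\xi-c)^2\le\Var(\xi^2)/c^2\le2/b$. The function $\bar\varphi=\E[\varphi\mid s]$ is $1$-Lipschitz in the pair $(s,\xi)$, so $\Var(\bar\varphi)\le\Var(s)+\Var(\xi)\le3/b$. By Cauchy--Schwarz, $|\Cov(\varphi,s)|\le\sqrt3/b$. The two components together have norm at most $2/b$.
\end{proof}

\begin{theorem}\label{thm:decay}
Let $t\ge1$, and consider a finite tree of depth at most $t+1$ rooted at $o$. Give vertex $v$ the field $h_v+zD_v$, where $h_v\ge0$, and $D_v>0$ is at least the sum of the couplings at $v$. Let $a(z)$ be the value of $\av{s_o}$ when all vertices at depth $t+1$ are pinned, and $b(z)$ its value when none are. Then $a(z)\ge b(z)$ for $z\ge0$, and
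\[
\int_0^\infty\big(a(z)-b(z)\big)\,dz\le\frac{45}{t}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:griffiths} gives $a\ge b$. For $z\ge9$ we use Dobrushin's argument \cite{Dob}. By compactness, there is a coupling $(\sigma,\sigma')$ of the two models that minimizes $\sum_v\delta_v$, where $\delta_v=\E|\sigma_v-\sigma'_v|$. Let $v$ have depth at most $t$. Its two conditional laws, given the other spins, are $\omega_x$ and $\omega_{x'}$, where
\[
x\cdot e,\ x'\cdot e\ge(z-1)D_v,\qquad |x-x'|\le\sum_wJ_{vw}|\sigma_w-\sigma_w'| .
\]
Resampling $(\sigma_v,\sigma'_v)$ from an optimal coupling of these laws produces another coupling of the two models, and changes only $\delta_v$. Minimality and Lemma~\ref{lem:site} give $\delta_v\le\frac2{z-1}\max_{w\sim v}\delta_w$. Applying this $t+1$ times, starting from the root, yields
\begin{equation}\label{eq:large}
a(z)-b(z)\le\delta_o\le2\Big(\frac2{z-1}\Big)^{t+1}\le4^{-t}\qquad(z\ge9).
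\end{equation}

By Lemma~\ref{lem:ly}, $a$ and $b$ extend holomorphically to $\HH$ with nonnegative real parts. So $1/(1+a)$ and $1/(1+b)$ take values in the closed disc of radius $1/2$ about $1/2$, and
\[
g=\frac1{1+b}-\frac1{1+a}
\]
satisfies $|g|\le1$ on $\HH$. For real $z>0$ we have $0\le b\le a\le1$, so $0\le g\le a-b\le4g$.

The map $w\mapsto9\sin w$ sends the strip $0<\re w\le\pi/2$ into $\HH$, and the line $\re w=\pi/2$ onto $[9,\infty)$. Apply Hadamard's three-lines theorem to $g(9\sin w)$ on $\eta\le\re w\le\pi/2$, and let $\eta\downarrow0$. For $0<z\le9$ we obtain
\[
a(z)-b(z)\le4\cdot4^{-\frac{2t}{\pi}\arcsin(z/9)}\le4e^{-tz/11},
\]
since $2\log4/(9\pi)>1/11$. This range contributes at most $44/t$ to the integral. By \eqref{eq:large}, the range $z\ge9$ contributes at most $4^{1-t}/t\le1/t$.
\end{proof}

\section{Convergence of Belief Propagation to the Global Optimum}
We now prove Theorems~\ref{thm:main} and~\ref{thm:init}. An isolated vertex contributes the same amount to $\PB^*$ and to $\sup\PB$, so we assume that all $D_i>0$. The \emph{model at $z$} has fields $h_i+zD_i$. We will compare both the BP estimate and the Bethe optimum with
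\[
\Lambda(z)=\sum_{i\sim j}J_{ij}+\sum_i\log\int e^{(h_i+zD_i)s}\,d\omega .
\]

\subsection{The BP estimate and computation trees}
Let $T^t_{i\to j}$ be the tree of non-backtracking walks of length at most $t$ that start at $i$ and whose first step avoids $j$. It inherits its parameters from $G$, and its vertices at depth $t$ are pinned. By induction, its root marginal is $\nu^{(t)}_{i\to j}$.

More generally, let $A_{i\to j}$ be any rooted trees, with root marginals $\nu_{i\to j}$. Form $A_i$ by attaching the trees $A_{j\to i}$, $j\in\partial i$, to a new copy of the vertex $i$. Form $A_{ij}$ by joining the roots of $A_{i\to j}$ and $A_{j\to i}$ with the edge $ij$. Then
\begin{equation}\label{eq:trees}
\PB^*(\nu)=\sum_i\log Z(A_i)-\sum_{i\sim j}\log Z(A_{ij}),
\end{equation}
because each normalizer $Z(A_{j\to i})$ appears once in $F_i$ and once in $F_{ij}$, and cancels. If the fields at unpinned vertices change at rates $\dot h_v$, the derivative of \eqref{eq:trees} is
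\begin{equation}\label{eq:derivative}
\sum_i\dot h_i\av{s_i}_{A_i}+\sum_{j\to i}\ \sum_{v\in A_{j\to i}}\dot h_v\Big(\av{s_v}_{A_i}-\av{s_v}_{A_{ij}}\Big),
\end{equation}
where the first sum is over the new roots.

\begin{lemma}\label{lem:monotone}
The messages $\nu^{(t)}$ converge weakly to a fixed point $\nu^*$. For $t\ge1$, the sequence $\PB^*(\nu^{(t)})$ is nondecreasing, with limit $\PB^*(\nu^*)=\PB(P^*)$.
\end{lemma}
\begin{proof}
Pinning depth $t$ of $T^{t+1}_{i\to j}$, and discarding what lies below it, gives $T^t_{i\to j}$. By Lemma~\ref{lem:griffiths}, every moment of $s$ under $\nu^{(t)}_{i\to j}$ is nonincreasing in $t$. The messages are invariant under the orthogonal maps that fix $e$, so they converge weakly. Both $\phi$ and $\PB^*$ are weakly continuous. Hence the limit is a fixed point and the estimates converge to its value.

For monotonicity, let $A_{i\to j}$ be $T^{t+1}_{i\to j}$ with an extra field $\lambda$ at depth $t$. The root marginals equal $\nu^{(t+1)}$ at $\lambda=0$ and tend to $\nu^{(t)}$ as $\lambda\to\infty$. The trees $A_i$ and $A_{ij}$ share the branch $A_{j\to i}$. The rest of $A_i$ is $T^{t+2}_{i\to j}$ with an extra field at depth $t+1$. Pinning that level and then adding the field $\lambda$ at depth $t$ turns $A_i$ into $A_{ij}$. By Lemma~\ref{lem:griffiths}, every difference in \eqref{eq:derivative} is nonpositive. The first sum there vanishes, so \eqref{eq:trees} is nonincreasing in $\lambda$.
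\end{proof}

From now on fix $t\ge1$. Let $T_i$ be the tree of all non-backtracking walks of length at most $t+1$ from $i$. Let $a_i(z)$ and $b_i(z)$ be its pinned and free root magnetizations in the model at $z$, as in Theorem~\ref{thm:decay}.

\begin{lemma}\label{lem:bp-lower}
As $y\to\infty$,
\[
\PB^*(\nu^{(t)})\ge\Lambda(y)-\int_0^y\sum_iD_ia_i(z)\,dz-o(1).
\]
\end{lemma}
\begin{proof}
Let $\Phi_t(z)$ be the BP estimate after $t$ rounds in the model at $z$. Take $A_{i\to j}=T^t_{i\to j}$, so that $A_i$ is $T_i$ with depth $t+1$ pinned. Pinning the vertices of $A_i$ at depth $t$ outside the branch through $j$ produces $A_{ij}$. So the differences in \eqref{eq:derivative} are again nonpositive, and $\Phi_t'(z)\le\sum_iD_ia_i(z)$.

In the model at $y$, all messages tend weakly to $\delta_e$ as $y\to\infty$. Hence $F_{ij}\to J_{ij}$ and $F_i-\log\int e^{(h_i+yD_i)s}d\omega\to D_i$. Since $\sum_iD_i=2\sum_{i\sim j}J_{ij}$, this gives $\Phi_t(y)-\Lambda(y)\to0$. Now integrate the bound on $\Phi_t'$ from $0$ to $y$.
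\end{proof}

\subsection{Optimization Landscape}
We next bound $\PB(P)$ for an arbitrary $P$, whose marginals need not be symmetric about $e$. A \emph{$k$-lift} of $G$ replaces every vertex by $k$ copies and every edge by a perfect matching between the copies of its endpoints. Parameters are inherited from $G$. Call a vertex of a lift \emph{$R$-good} if the vertices within distance $R$ of it induce a tree. The following lemma is a variant of Vontobel's counting argument \cite{Vontobel}, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lifts}
For every locally consistent $P$ and every $\epsilon>0$, there are $k$-lifts $G_k$, along a sequence $k\to\infty$, with the following properties. First, $\liminf\frac1k\log Z(G_k)\ge\PB(P)-\epsilon$. Second, for every $R$, all but $o(k)$ vertices of $G_k$ are $R$-good.
\end{lemma}

Lemma~\ref{lem:griffiths} applies only to trees, so it does not directly compare a lift with a ball inside it. The obstacle is the transverse interaction that the outside creates between boundary spins of the ball. The next two lemmas show that this interaction is negligible. As before, $\pi_v=\sigma_v\cdot e'$ for a fixed unit vector $e'\perp e$.

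\begin{lemma}\label{lem:transverse}
In case (V), consider any finite graph with $0\le\gamma\le1$, all fields at least $\eta>0$, and all $D_v\le D$, where $D>0$. Then
\[
0\le\av{\pi_u\pi_v}\le\eta^{-1}(1+\eta/D)^{-\mathrm{dist}(u,v)}.
\]
\end{lemma}
\begin{proof}
Every monomial in the Cartesian coordinates of the spins has nonnegative expectation. This follows by expanding the exponential, since all moments of $\omega$ are nonnegative. Fix $u$ and put $C_v=\av{\pi_u\pi_v}\ge0$. Given everything except the signs of the $\pi_v$, these signs form an Ising ferromagnet. The conditional mean of $\pi_u\pi_w$ is therefore nonnegative, and so $\av{\pi_us_v\pi_w}\le C_w$.

For a vertex set $A$, integration by parts with $\sum_{v\in A}(s_v\partial_{\pi_v}-\pi_v\partial_{s_v})$ gives
\[
\sum_{v\in A}h_vC_v=\mathbf 1_{u\in A}\av{s_u}+\sum_{v\in A}\sum_{w\sim v}J_{vw}\big(\gamma_{vw}\av{\pi_us_v\pi_w}-\av{\pi_u\pi_vs_w}\big).
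\]
An edge inside $A$ contributes $J_{vw}(\gamma_{vw}-1)\av{\pi_u(s_v\pi_w+\pi_vs_w)}\le0$. Thus
\[
\eta\sum_{v\in A}C_v\le\mathbf 1_{u\in A}+\sum_{v\in A,\,w\notin A}J_{vw}C_w .
\]
Let $S_r$ be the sum of $C_v$ over the vertices at distance at least $r$ from $u$. Taking $A$ to be all vertices gives $S_0\le1/\eta$. Taking $A$ to be those at distance at least $r+1$ gives $\eta S_{r+1}\le D(S_r-S_{r+1})$. The bound follows by induction on $r$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose $\gamma\ge0$, and fix $z>0$ and $\epsilon>0$. There is an $R$ such that, in every lift of the model at $z$, every $R$-good copy $o$ of a vertex $i$ satisfies $\av{s_o}\ge b_i(z)-2\epsilon$.
\end{lemma}
\begin{proof}
Take $R\ge t+2$. The ball $B$ of radius $t+1$ about $o$ is a copy of $T_i$. Write $\av{\cdot}_B$ for its free expectation, and $\partial B$ for its vertices at depth $t+1$. Integrating out the spins outside $B$ reweights $\av{\cdot}_B$ by a positive function $W$ of the spins on $\partial B$.

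It suffices to find an absolutely convergent power series $W_0$ in $(s_u)_{u\in\partial B}$, with nonnegative coefficients, such that $|W-W_0|\le\epsilon W$. Indeed, Lemma~\ref{lem:griffiths} then gives $\av{(s_o-b_i)W_0}_B\ge0$, and so $\av{(s_o-b_i)W}_B\ge-2\epsilon\av{W}_B$. In case (S), expanding the exponential shows that $W_0=W$ works.

In case (V), write each interaction as $\gamma J\,\sigma\cdot\sigma'+(1-\gamma)J(\sigma\cdot e)(\sigma'\cdot e)$. Expand the exponential that defines $W$, and integrate the outside spins one at a time. The spherical integral of $\prod_l(\sigma\cdot x_l)$ is a nonnegative constant times the sum, over all pairings of the indices, of the products of the paired inner products $x_l\cdot x_{l'}$. Therefore
\[
W=\sum_{\alpha,\beta}c_{\alpha\beta}\prod_{u\in\partial B}s_u^{\alpha_u}\prod_{\substack{u,v\in\partial B\\u<v}}(\sigma_u\cdot\sigma_v)^{\beta_{uv}},\qquad c_{\alpha\beta}\ge0 .
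\]
The coefficients sum to $W_+$, the value of $W$ when all boundary spins equal $e$. Let $W_0$ be the part of the sum with $\beta=0$.

Put $\sigma_u=e\cos\theta_u+e'\sin\theta_u$ for all $u\in\partial B$. For $u<v$, apply $\partial_{\theta_u}\partial_{\theta_v}$ at $\theta=0$. We may do so term by term, because the exponential series converges together with its derivatives and each order is a finite sum. The monomial indexed by $(\alpha,\beta)$ has derivative $\beta_{uv}$. Differentiating the integral that defines $W$ instead, we find
\[
\sum_{\alpha,\beta}c_{\alpha\beta}\beta_{uv}=W_+\sum_{\substack{u'\sim u,\ v'\sim v\\u',v'\notin B}}\gamma_{uu'}J_{uu'}\gamma_{vv'}J_{vv'}\av{\pi_{u'}\pi_{v'}}_{\rm out}.
\]
The last expectation is on the graph with $B$ removed, with extra nonnegative fields from the pinned boundary. All its fields are at least $z\min_jD_j$. A path from $u'$ to $v'$ that avoids $B$ must leave the ball of radius $R$, since $o$ is $R$-good. Its length is thus at least $R-t-1$. By Lemma~\ref{lem:transverse},
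\[
|W-W_0|\le\sum_{u<v}\sum_{\alpha,\beta}c_{\alpha\beta}\beta_{uv}\le Ce^{-cR}\,W_+ ,
\]
where $C,c>0$ depend only on $t$, $z$ and the model on $G$. Finally, the number of edges leaving $B$ is bounded in terms of $G$ and $t$, and $|U_{vw}|\le J_{vw}$. So $W_+\le C'W$ pointwise, for another such constant $C'$. Taking $R$ large completes the proof.
\end{proof}

\begin{theorem}\label{thm:landscape}
For every locally consistent $P$ and every $y>0$,
\[
\PB(P)\le\Lambda(y)-\int_0^y\sum_iD_ib_i(z)\,dz .
\]
\end{theorem}
\begin{proof}
Take the lifts $G_k$ from Lemma~\ref{lem:lifts}. Replacing $\gamma$ by $|\gamma|$ does not decrease $Z(G_k)$, as one sees by expanding the exponential in Cartesian coordinates. By \eqref{eq:kernel}, it leaves the $b_i$ unchanged. Make this replacement, and let $f_k(z)=\frac1k\log Z(G_k)$ in the model at $z$.

Since $U_{ij}\le J_{ij}$, we have $f_k(y)\le\Lambda(y)$. The derivatives $f_k'(z)=\frac1k\sum_vD_v\av{s_v}$ are bounded in absolute value by $\|J\|_1$. Lemma~\ref{lem:local} gives $\liminf_kf_k'(z)\ge\sum_iD_ib_i(z)$ for each $z>0$. By Fatou's lemma,
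\[
\PB(P)-\epsilon\le\limsup_kf_k(0)\le\Lambda(y)-\int_0^y\sum_iD_ib_i(z)\,dz .
\]
Now let $\epsilon\downarrow0$.
\end{proof}

\subsection{Convergence rate and initialization}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtract the bound of Lemma~\ref{lem:bp-lower} from that of Theorem~\ref{thm:landscape}, and let $y\to\infty$. By Theorem~\ref{thm:decay}, every locally consistent $P$ satisfies
\begin{equation}\label{eq:final}
\PB(P)-\PB^*(\nu^{(t)})\le\sum_iD_i\int_0^\infty\big(a_i(z)-b_i(z)\big)\,dz\le\frac{45\|J\|_1}{t}.
\end{equation}
Letting $t\to\infty$ and using Lemma~\ref{lem:monotone} gives $\PB(P)\le\PB(P^*)$. So $P^*$ is a global maximizer. The upper bound in the theorem is \eqref{eq:final} with $P=P^*$, and the remaining claims are in Lemma~\ref{lem:monotone}.
\end{proof}

\begin{remark}[Ising spins]\label{rem:ising}
For Ising spins, $a_i\le1$, and $b_i(z)\ge\tanh(zD_i)$ by the Griffiths inequalities. So the middle term of \eqref{eq:final} is also at most $n\log2$. The geometric mean of the two bounds is at most $8\sqrt{|E|n\|J\|_\infty/t}$. This implies the bound of \cite{Koehler} up to a constant factor.
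\end{remark}

\begin{remark}[Finite messages]\label{rem:alg}
Suppose the degrees, couplings and fields are bounded. Replace each factor $e^{U_{ij}}$ and $e^{h_is}$ by its Taylor polynomial of degree $L$. From the first round on, each message then has a density that is a polynomial in $s$ of degree $O(L)$, computable from the moments of $\omega$. Formula \eqref{eq:trees} still holds. Each tree in it has $e^{O(t)}$ factors, and for large $L$ each factor has relative error at most $2^{-L}$. Taking $t$ and $L$ of order $1/\epsilon$ therefore gives the Bethe optimum to within $\epsilon n$, using $n\cdot\mathrm{poly}(1/\epsilon)$ arithmetic operations and logarithms.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
The message on $i\to j$ after $t\ge1$ rounds is the root marginal of a modified $T^t_{i\to j}$. Each vertex at depth $t$, say a copy of $k$ whose parent is a copy of $l$, is unpinned and has field $\lambda_{k\to l}$. Multiply these fields by $\zeta$, add a fixed field $y>0$ at the root, and let $m_t(\zeta)$ be the root magnetization. By Lemma~\ref{lem:ly}, the functions $1/(1+m_t)$ are holomorphic and bounded by $1$ on $\HH$.

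Suppose $\zeta$ is real and so large that $\zeta\lambda_{k\to l}\ge h_k+D_k$ for all $k\to l$. By Lemma~\ref{lem:griffiths}, $m_t(\zeta)$ lies between the root magnetizations of $T^{t+1}_{i\to j}$ and $T^t_{i\to j}$, each with the extra field $y$. Both converge to $\partial_y\log\int e^{ys}d\nu^*_{i\to j}$. By Vitali's theorem, $m_t(\zeta)$ has this same limit for every $\zeta\in\HH$, and in particular for $\zeta=1$. Integrating in $y$ shows that the Laplace transforms of $s$ converge for all $y>0$. The messages are invariant under the orthogonal maps that fix $e$, so they converge weakly to $\nu^*$.
\end{proof}

\subsection{Some Examples}\label{sec:examples}
The first example extends the Ising cycle of \cite{Koehler} to every spin space.

\begin{example}[The exponent of $t$ is optimal]
Fix any $\omega$ of type (V) or (S). Take the $n$-cycle with $h=0$, $\gamma=0$ and constant coupling $J$. Let $Z_k$ be the partition function of a path with $k$ edges and both ends pinned. By \eqref{eq:trees}, the BP estimate is $n\log(Z_{2t+2}/Z_{2t+1})$.

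For $k\ge2$ we have $Z_k=(f,\sK^{k-2}f)$ in $L^2(\rho)$, where $f=e^{Js}$. The operator $\sK$ is compact and positive semidefinite, and its kernel $e^{Jss'}$ is positive. So its top eigenvalue $\kappa$ is simple, with a positive even eigenfunction. Splitting $f$ into even and odd parts gives $Z_k=Z_k^++Z_k^-$, where the edge weights are replaced by $\cosh(Jss')$ and $\sinh(Jss')$ respectively.

By the spectral theorem, $Y_k=Z_k/\kappa^k$ is nonincreasing and log-convex, and its limit lies in $(0,Z_k^+/\kappa^k]$. Thus $g_k=\log(Y_k/Y_{k+1})$ is nonincreasing, and the error after $t$ rounds is $ng_{2t+1}$. For $k=2t_0+1$,
\[
2\sum_{t\ge t_0}g_{2t+1}\ge\sum_{l\ge k}g_l\ge\log\big(1+Z_k^-/Z_k^+\big).
\]
The ratio $Z_k^-/Z_k^+$ is the expectation of $\prod_l\tanh(Jr_{l-1}r_l)$, where $r_l=|s_l|$, under the weight $\prod_l\cosh(Jr_{l-1}r_l)$. Each factor of this weight is nondecreasing and log-supermodular. By FKG, dropping all factors but the $l$th does not decrease the mean of $1-\tanh(Jr_{l-1}r_l)$. That mean is therefore at most $1/\iint\cosh(Jss')\,d\rho\,d\rho\le C_\omega e^{-J/4}$. Hence $Z_k^-/Z_k^+\ge1-C_\omega ke^{-J/4}$.

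For large $J$ and a suitable $t_0$ of order $e^{J/4}$, the errors at times $t\ge t_0$ therefore sum to at least $\frac n2\log\frac32$. A bound of the form $Cn(1+J)^At^{-1-\delta}$ with $\delta>0$ would force this sum to zero as $J\to\infty$. So no such bound holds.
\end{example}

\begin{example}[Dependence on $J$ is necessary]
In case (V), take a path with $2t+1$ edges, $h=0$, $\gamma=1$ and constant coupling $J$. By rotation invariance, a subpath with $k$ edges and at most one pinned vertex has partition function $\Psi(J^2)^k$. After $t$ rounds, only the tree of the middle edge in \eqref{eq:trees} has two pinned vertices. So the error is $\log p(e)$, where $p$ is the density of one end spin of the path when the other is pinned. The kernel $e^{J\sigma\cdot\sigma'}$ is positive semidefinite and rotation invariant, so $p$ is largest at $e$. As $J\to\infty$, the measure $p\,\omega$ tends to $\delta_e$. The error thus tends to infinity while $n$ and $t$ stay fixed.
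\end{example}

\begin{example}[Symmetry of $\omega$ is not enough]
Take a $4$-regular graph with $h=0$, large constant coupling $J$, and $\omega=(1-p)\delta_0+\frac p2(\delta_1+\delta_{-1})$, where $p=e^{-5J/2}$. Suppose all messages satisfy $\nu(1)\ge1/2$ and $\nu(-1)\le e^{-J}$, as they do initially. Then $M(1)\ge e^J/2$, $M(0)=1$ and $M(-1)\le2$. The next message has unnormalized weights at least $e^{J/2}/16$ at $1$, at most $1$ at $0$, and at most $4p$ at $-1$. So the two conditions persist.

Lemma~\ref{lem:monotone} does not use the location of the zeros, so BP converges. Its limiting beliefs satisfy $P_i^*(1)\to1$ as $J\to\infty$. Hence $\PB(P^*)\le n\big(2J-(5/2-o(1))J\big)<0$. Independent spins with law $\omega$ have Bethe value $0$, so the fixed point found by BP is not optimal.
\end{example}

\appendix
\section{Background: Fixed Points and Lifts (appendix)}\label{app}
\paragraph{The value at a fixed point.}
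At a fixed point, $P_i\propto M_{j\to i}\,\nu_{i\to j}$ for each $j\in\partial i$. Thus $P_i=e^{-F_{ij}}M_{j\to i}\,\nu_{i\to j}$, which is the marginal of $P_{ij}$. It follows that
\[
\log\frac{dP_{ij}}{d(P_i\otimes P_j)}=U_{ij}+F_{ij}-\log M_{j\to i}-\log M_{i\to j},\qquad
\log\frac{dP_i}{d\omega}=h_is-F_i+\sum_{j\in\partial i}\log M_{j\to i}.
\]
When these are substituted into $\PB(P)$, the $\log M$ terms cancel and $\sum_iF_i-\sum_{i\sim j}F_{ij}$ remains.

\begin{proof}[Proof of Lemma~\ref{lem:lifts}]
We may assume that $\PB(P)$ is finite, so that $P_i\ll\omega$. Partition the support of $\omega$ into finitely many Borel cells of small diameter, and discard the null cells. Let $\bar\omega$ and $p$ be the laws that $\omega$ and $P$ induce on cells. Passing to cells does not increase any relative entropy in $\PB$. The locally consistent families on cells form a rational polytope, on which the entropy terms are continuous. So we may perturb $p$ to have rational entries at arbitrarily small cost.

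Let $k$ be a multiple of all denominators, and choose the matchings of a $k$-lift independently and uniformly. Consider the assignments of cells to its vertices that have empirical law $p_i$ over the copies of each vertex $i$, and $p_{ij}$ over the copies of each edge $ij$. Their expected number is
\[
\prod_i\frac{k!}{\prod_x(kp_i(x))!}\ \prod_{i\sim j}\frac{\prod_x(kp_i(x))!\,\prod_y(kp_j(y))!}{k!\,\prod_{x,y}(kp_{ij}(x,y))!}.
\]
Each assignment describes a set of configurations of reference measure $\prod_{i,x}\bar\omega(x)^{kp_i(x)}$. By Stirling's formula, the product of these two quantities is
\[
\exp\Big(-k\sum_i\KL(p_i\|\bar\omega)-k\sum_{i\sim j}\KL(p_{ij}\|p_i\otimes p_j)+o(k)\Big).
\]
On these configurations, the exponent in \eqref{eq:model} divided by $k$ is as close as we wish to $\sum_{i\sim j}\E_{P_{ij}}U_{ij}+\sum_ih_i\E_{P_i}s$, provided the cells and the perturbation are small. Hence $\liminf\frac1k\log\E Z\ge\PB(P)-\epsilon$ along these $k$.

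Now fix $R$ and $\delta>0$, and suppose that more than $\delta k$ vertices are not $R$-good. Each of them has a cycle of length at most $2R+1$ within its ball of radius $R$. Degrees are bounded, so a maximal vertex-disjoint family of such cycles has at least $q=\lceil ck\rceil$ members, for some $c=c(G,R,\delta)>0$. Decrease $c$ so that $q(2R+1)\le k/2$ for large $k$.

Any prescribed set of $l\le k/2$ edges is present with probability at most $(2/k)^l$, and there are at most $(nk)^l$ possible cycles of length $l$. So the probability of finding $q$ disjoint short cycles is at most
\[
\frac1{q!}\Big(\sum_{l\le2R+1}(2n)^l\Big)^q,
\]
which decays faster than any exponential in $k$. Every lift satisfies $|\log Z|=O(k)$, so these lifts contribute a vanishing fraction of $\E Z$. For large $k$, some lift with at most $\delta k$ vertices that are not $R$-good therefore has $Z\ge\frac12\E Z$. Letting $R\to\infty$ and $\delta\to0$ slowly with $k$ proves the lemma.
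\end{proof}

\end{document}
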